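\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cP}{\mathcal{P}}

\title{Fair $k$-Median with Any Number of Colors:\\ A Subexponential Approximation Scheme in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair $k$-median we are given $n$ points of each of $\ell$ colors, and every cluster must contain equally many points of all colors. B\"ohm, Fazzone, Leonardi and Schwiegelshohn (2020) showed that clustering a single color loses an additive $2$ in the approximation ratio, which gives $3+\eps$ in fixed dimension. They asked whether approximation schemes exist there. Published schemes take time exponential in $k$ or in $\ell$.

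For fixed $d$ and $\eps$, we give a randomized $(1+\eps)$-approximation in $\R^d$ that runs in time $2^{k^{o(1)}}\cdot\mathrm{poly}(\ell n)$. It is exactly fair and opens at most $k$ centers. The time is polynomial for polylogarithmic $k$, but not for all $k$. Consequently, in fixed dimension neither fair $k$-median nor fair $n$-median is APX-hard, however many colors there are, unless NP has randomized algorithms of time $2^{N^{o(1)}}$. The main step is to show that a random sample of $(k\log n)^{o(1)}$ colors determines a near-optimal clustering of all of them.
\end{abstract}

\section{Introduction}

A clustering of colored points is fair if all colors are equally represented in each cluster. Chierichetti et al.~\cite{CKLV} introduced this constraint for two colors. B\"ohm et al.~\cite{BFLS} handled any number of colors by a simple reduction: cluster one color, and attach the others by min-cost matchings. An $\alpha$-approximation for the unconstrained problem then gives an $(\alpha+2)$-approximation for the fair one.

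In fixed dimension, unconstrained $k$-median has a PTAS~\cite{ARR,KR}, so nearly all of the loss comes from the reduction. B\"ohm et al.\ asked whether the fair problem has a PTAS too. They also asked about fair $n$-median, where only the grouping of the colors has to be chosen. They proved it APX-hard in general metrics and left the plane open.

The number of colors is a basic obstacle here. A geometric dynamic program must remember how many points of \emph{each} color cross the boundary of a cell, so its table is exponential in $\ell$. Enumerating solutions is exponential in $k$. This leaves room for the problem to be APX-hard in the plane when both parameters are large.

\subsection{Our Contribution}

We show that it is not, under a standard complexity assumption.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
For fixed $d$ and $\eps$, fair $k$-median in $\R^d$ with $\ell$ disjoint colors of $n$ points each has a randomized $(1+\eps)$-approximation running in time $2^{k^{o(1)}}\cdot\mathrm{poly}(\ell n)$.
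\end{theorem}

The algorithm extends the reduction of~\cite{BFLS}. Where that reduction keeps one color, we keep $(k\log n)^{o(1)}$ random colors, and the loss drops from $2$ to $\eps$ (Theorem~\ref{thm:sample}). A solution has at least $k$ degrees of freedom, so a union bound over solutions cannot justify so small a sample. We show instead that the cost of a solution for any given color can be estimated from a very short random summary of the solution.

Our result falls short of the PTAS asked for in~\cite{BFLS}. We obtain polynomial time when $\log k\le(\log\log n)^{2-\Omega(1)}$, and time $2^{n^{o(1)}}\mathrm{poly}(\ell)$ in general. We treat only the median objective.

\subsection{Related work}

\paragraph{Approximation Schemes for Fair Clustering}
The scheme of~\cite{BFLS} runs in time $n^{\mathrm{poly}(k/\eps)}$. Bandyapadhyay et al.~\cite{BFS} give a scheme that is fixed-parameter tractable in $k$ and $\ell$ together. Both work in any dimension. Closest to our setting, Wu et al.~\cite{WFW} obtain time $n^{\ell(\log n/\eps)^{O(d)}}$ in doubling dimension $d$. Cohen-Addad~\cite{CA} gave quasi-polynomial schemes for capacitated clustering. Kar et al.~\cite{KRS} give a subexponential parameterized scheme for $k$-center in fixed dimension, with relaxed fairness constraints. Bottleneck assignment problems with three colors are hard to approximate already in the plane~\cite{GPSW}.

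\paragraph{Barycenters and the Earth Mover's Distance}
Fair $k$-median is the $1$-Wasserstein barycenter problem with at most $k$ atoms of integer mass. Unrestricted barycenters can be computed in polynomial time in fixed dimension~\cite{AB}. Known coresets keep a number of input measures that is polynomial in the support size~\cite{ISZ,BCJ}. On a grid of side $\Delta$, the Earth Mover's distance embeds into $\ell_1$ with distortion $O(\log\Delta)$~\cite{Ch,IT}, and constant distortion is impossible~\cite{NS}. Andoni et al.~\cite{ADIW} give planar sketches of size about $\Delta^{\delta}$ with approximation $O(1/\delta)$. Our application needs higher accuracy than these give, but it tolerates additive error.

\subsection{Preliminaries and Problem Definition}

Fix $d$ and an $\ell_q$ norm $|\cdot|$ on $\R^d$, where $1\le q\le\infty$. Logarithms are binary. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences, and $O_\eps$ hides factors depending on $d$ and $\eps$. We assume that $1/\eps$ is a sufficiently large power of two.

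All measures, except the length measures defined next, are signed and finitely supported. We write $\mass(y)$ for total variation, and call $y$ \emph{neutral} if its entries sum to zero. A \emph{plan} $\cP$ is a finite list of directed segments $\sigma=[p,p']$ with weights $\omega_\sigma>0$. Its boundary is $\sum\omega_\sigma\partial\sigma$, where $\partial\sigma=\delta_p-\delta_{p'}$. Its cost is $\sum\omega_\sigma|\sigma|$. Its \emph{length measure} assigns $\sum\omega_\sigma\,\mathrm{length}(\sigma\cap X)$ to a set $X$. The transportation norm $\|y\|$ of a neutral measure is the least cost of a plan with boundary $y$. Some optimal plan has all endpoints in the support of $y$. By duality, $\|y\|$ is the maximum of $\langle\varphi,y\rangle$ over $1$-Lipschitz functions $\varphi$.

The input consists of multisets $A^{(1)},\dots,A^{(\ell)}$ of $n$ points each, which we view as measures, and an integer $k\le n$. A \emph{solution} is a multiset $\nu$ of $n$ points of $\R^d$ at no more than $k$ distinct locations. A center of multiplicity $j$ receives $j$ points of each color, and the cheapest such assignment consists of one min-cost perfect matching per color. Fair $k$-median therefore asks to minimize
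\[
\cost(\nu)=\frac1\ell\sum_{i=1}^{\ell}\|A^{(i)}-\nu\|.
\]
For a multiset $I$ of colors, $\cost_I$ is the same average over $I$.

We use two standard facts. The first is the exponential grid of Har-Peled and Mazumdar~\cite{HM}.

\begin{fact}\label{fact:snap}
Let $Z$ have at most $k$ points and let $M>0$. One can construct a set $V\supseteq Z$ of $O_\eps(k\log 2n)$ points and a map $\pi$ into $V$ such that $\|\mu-\pi\mu\|\le2\eps M$ for every $n$-point multiset $\mu$ with $\sum_{p\in\mu}\mathrm{dist}(p,Z)\le M$.
\end{fact}

Indeed, for $z\in Z$ and $0\le j\le\lceil\log n\rceil$, cover the ball $B(z,2^{-j}M)$ by a grid of side $\eps2^{-j}M/(2d)$. Rounding then moves $p$ by at most $\eps\max\{\mathrm{dist}(p,Z),M/n\}$.

\begin{fact}\label{fact:shift}
Let $V$ have $N\ge2$ points, and take nested dyadic grids with a common random shift. The grid of side $r$ separates two points at distance $\delta$ with probability at most $d\delta/r$. Hence, with probability at least $3/4$, the shift is \emph{good}: no two points of $V$ at distance $\delta$ are separated by a grid of side greater than $4dN^2\delta$.
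\end{fact}

\section{An Approximation Scheme for Fair $k$-Median}

Throughout, let
\[
m=\max\{16,\,k\log n\}\qquad\text{and}\qquad s=2^{\sqrt{\log m}\,(\log\log m)^2}=m^{o(1)}.
\]

\begin{theorem}\label{thm:main}
Fix $d$, $q$ and $\eps>0$. There is a randomized algorithm that, given $\ell$ colors of $n$ points each in $(\R^d,\ell_q)$, returns a fair clustering with at most $k$ centers. With probability at least $2/3$ its cost is within a factor $1+\eps$ of the optimum. The running time is
\[
2^{s^{O_\eps(1)}}\cdot\mathrm{poly}(\ell n)\ \le\ 2^{k^{o(1)}}\cdot\mathrm{poly}(\ell n).
\]
\end{theorem}

\begin{algorithm}
\caption{Many Colors to Few Colors}
\label{alg}
\begin{algorithmic}
\REQUIRE{Colors $A^{(1)},\dots,A^{(\ell)}$, number of centers $k$, accuracy $\eps$}
\STATE{Draw a multiset $I$ of $t=s^{O_\eps(1)}$ independent uniform colors}
\STATE{Compute a $(1+\eps)$-approximate solution $\nu$ for $\cost_I$}
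\FOR{$i\in\{1,\dots,\ell\}$}
\STATE{Assign $A^{(i)}$ by a min-cost perfect matching to $\nu$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis of Algorithm~\ref{alg} has two parts. Sections~\ref{sec:sample} and~\ref{sec:summary} show that the second step cannot overfit the sample. Section~\ref{sec:dp} implements that step.

\begin{theorem}\label{thm:sample}
There is $c=c(d,\eps)$ such that the following holds with probability at least $3/4$ for a sample $I$ of $t\ge s^c$ independent uniform colors. Every $(1+\eps)$-approximate solution for $\cost_I$ is a $(1+C\eps)$-approximate solution for $\cost$.
\end{theorem}

\begin{proposition}\label{prop:dp}
For fixed $d$ and $t$ colors, a $(1+\eps)$-approximate solution can be found with probability at least $1/2$ in time $2^{O_\eps(t\log^{d+1}(tm))}\cdot\mathrm{poly}(n)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg} returns a $(1+C\eps)$-approximation with probability at least $3/8$. Run it three times, keep the cheapest clustering, and rescale $\eps$. This gives the first time bound. If $k\ge\log n$, then $s^{O_\eps(1)}=k^{o(1)}$. Otherwise $s^{O_\eps(1)}=o(\log n)$ and the time is polynomial.
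\end{proof}

We also have $s^{O_\eps(1)}=o(\log n)$ whenever $\log k\le(\log\log n)^{2-\Omega(1)}$. Together with $k\le n$, this gives the following.

\begin{corollary}
Fix $d$ and $q$, and let the number of colors be part of the input.
\begin{enumerate}
\item For every fixed $\delta>0$, fair $k$-median has a randomized PTAS on instances with $\log k\le(\log\log n)^{2-\delta}$.
\item Neither fair $k$-median nor fair $n$-median is NP-hard to approximate within any fixed factor greater than $1$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{N^{o(1)}})$, where $N$ is the input length.
\end{enumerate}
\end{corollary}

\begin{remark}
The sample size must depend on $d$, even for $n=k=1$. Take $d=\ell$ and $q=\infty$. Let color $i$ be the point with coordinate $i$ equal to $1$ and all others equal to $-1$. These points have pairwise distance $2$, and the origin has cost $1$. For a set $I$ of at least two colors, the point that is $0$ on $I$ and $-2$ elsewhere is optimal for $\cost_I$. Its true cost is $3-2|I|/\ell$.
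\end{remark}

\section{Sampling Colors}\label{sec:sample}

The tool behind Theorem~\ref{thm:sample} is the following proposition, proved in Section~\ref{sec:summary}. It is used only in the analysis, so neither the summary nor the decoder needs to be efficient.

\begin{proposition}\label{prop:summary}
Let $\Delta=2^L$ with $L\ge2$, and let $\mathcal{B}$ be the set of neutral measures on $\{0,\dots,\Delta\}^d$ of norm at most $1$. There are a function $\mathrm{Dec}$ and, for each $x\in\mathcal{B}$, a random string $S_x$ of $2^{O_\eps(\sqrt L\log^2L)}$ bits such that
\[
\E\,\bigl|\mathrm{Dec}(S_x,a)-\|a-x\|\bigr|\le C\eps\qquad\text{for all }a,x\in\mathcal{B}.
\]
\end{proposition}

We want $L$ to depend on the number of locations and not on their spread. The next lemma achieves this by cutting the scales into short ranges and placing the ranges side by side.

\begin{lemma}\label{lem:spread}
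Let $V\subset\R^d$ have $N\ge2$ points. There is a linear map $\Gamma$ from neutral measures on $V$ to neutral measures on $\{0,\dots,\Delta\}^d$, with $\Delta=N^{O_\eps(1)}$, such that $(1-C\eps)\|y\|\le\|\Gamma y\|\le(1+C\eps)\|y\|$ for all $y$.
\end{lemma}

\begin{proof}
Let $B$ be the least power of two above $4dN^2/\eps$. Pick $o\in\{0,\dots,1/\eps-1\}$ uniformly, and independently a shift conditioned on being good. Consider the grids of sides $r_j=B^{o+j/\eps}$. Here $j$ runs from a grid that separates all of $V$ to one that separates no pair. Order $V$, and let $\pi_j(p)$ be the first point of $V$ in the cell of $p$ in grid $j$.

A neutral $y$ equals $\sum_j(\pi_jy-\pi_{j+1}y)$. Split the $j$-th term among the cells of grid $j+1$, and call the resulting neutral measures the \emph{pieces} of $y$. Fewer than $N$ pieces can be nonzero, since such a cell must split $V$. Each piece depends linearly on $y$ and lives on a fixed set whose nonzero distances lie in $[r_j/(4dN^2),\,dr_{j+1}]$. The norms of the pieces sum to at least $\|y\|$.

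Now let $y=\delta_p-\delta_{p'}$ and $\delta=|p-p'|$, and let $r$ be the largest $r_j$ whose grid separates the two points. The norms of the pieces sum to at most $\delta+Cr$. We have $r\le\eps\delta$ unless some $r_j$ lies in $(\eps\delta,4dN^2\delta]$. This happens for at most one value of $o$, and for that value $\E r\le C\delta$ by Fact~\ref{fact:shift}. So the expected sum is at most $(1+C\eps)\delta$. By Carath\'eodory's theorem, a distribution on at most $N^2+1$ outcomes has the same expectation for every pair. Summing over an optimal plan, the expected sum is at most $(1+C\eps)\|y\|$ for every $y$.

Take all pieces of all these outcomes, each multiplied by the probability of its outcome. Dilate each underlying set to minimum distance $d/\eps$ and divide the masses by the dilation factor, which preserves the norm. Round to integer points, which distorts distances by $1\pm\eps$. Finally, translate the sets so that their mutual distances exceed their diameters. This defines $\Gamma$. The norm of the sum equals the sum of the norms, because optimal dual functions with minimum value $0$ on each set together form a $1$-Lipschitz function.
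\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\nu^*$ be optimal, with cost $\OPT$. The case $\OPT=0$ is trivial. Call color $i$ \emph{far} if $\|A^{(i)}-\nu^*\|>\OPT/\eps$, and \emph{near} otherwise. At most an $\eps$ fraction of the colors is far. Put
\[
f_i(\nu)=\|A^{(i)}-\nu\|-\|A^{(i)}-\nu^*\|,\qquad \mathcal{X}=\{\nu:\|\nu-\nu^*\|\le60\,\OPT\}.
\]
Then $|f_i|\le60\,\OPT$ on $\mathcal{X}$.

Apply Fact~\ref{fact:snap} to the support of $\nu^*$ with $M=60\,\OPT/\eps$, and then Lemma~\ref{lem:spread} and Proposition~\ref{prop:summary}, all with accuracy $\eps^2$. Then $L=O_\eps(\log m)$. For $\nu\in\mathcal{X}$ and near $i$, the measures
\[
x=\frac{\Gamma(\pi\nu-\nu^*)}{2M},\qquad a_i=\frac{\Gamma(\pi A^{(i)}-\nu^*)}{2M}
\]
lie in $\mathcal{B}$, and $2M\|a_i-x\|$ is within $C\eps^2M$ of $\|A^{(i)}-\nu\|$.

For any string $S$ and near $i$, let $\hat f_i(S)$ be $2M\cdot\mathrm{Dec}(S,a_i)-\|A^{(i)}-\nu^*\|$, clipped to $[-60\,\OPT,60\,\OPT]$. For far $i$ let $\hat f_i(S)=0$. Thus
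\begin{equation}\label{eq:decode}
\E\,|\hat f_i(S_x)-f_i(\nu)|\le C\eps\,\OPT\qquad\text{for all near $i$ and all }\nu\in\mathcal{X}.
\end{equation}
The strings have $s^{O_\eps(1)}$ bits. Each of the following events fails with probability at most $1/20$:
\begin{enumerate}
\item $\cost_I(\nu^*)\le20\,\OPT$.
\item At most a $20\eps$ fraction of $I$ is far.
\item For every string $S$, the averages of $\hat f_i(S)$ over $I$ and over all colors differ by at most $\eps\,\OPT$.
\end{enumerate}
The first two follow from Markov's inequality. The third follows from Hoeffding's inequality and a union bound, when $c$ is large enough.

Suppose all three hold, and let $\cost_I(\nu)\le(1+\eps)\cost_I(\nu^*)$. Then $\|\nu-\nu^*\|\le\cost_I(\nu)+\cost_I(\nu^*)$, so $\nu\in\mathcal{X}$. By~\eqref{eq:decode} and the second event, some single string $S$ has average error $|\hat f_i(S)-f_i(\nu)|$ at most $C\eps\,\OPT$ both over $I$ and over all colors. The third event now gives
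\[
\cost(\nu)-\OPT\le\cost_I(\nu)-\cost_I(\nu^*)+C\eps\,\OPT\le C\eps\,\OPT.\qedhere
\]
\end{proof}

\section{Short Summaries of Solutions}\label{sec:summary}

We prove Proposition~\ref{prop:summary}. We first express $\|a-x\|$, up to $C\eps$, as a sum of local terms on a weighted graph that depends only on $x$. The resulting concave program has condition number $O_\eps(L)$. It can therefore be solved in $O_\eps(\sqrt L\log L)$ rounds, each consisting of a local step and an electrical projection. Each coordinate of a projection can be estimated from $\mathrm{poly}(L)$ random coordinates. Unrolling the rounds gives a small tree, and this tree is the summary. The square root is essential, as $L$ rounds would give a trivial bound.

Combining an accelerated method with electrical projections follows Lee, Rao and Srivastava~\cite{LRS}. The sampling step is Maurey's empirical method, applied with a theorem of Schild, Rao and Srivastava~\cite{SRS}.

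\subsection{Plans with Small Local Load}

For a plan $\cP$, let $\load(\cP;z,r)$ be the sum of $\omega_\sigma\min\{r,|\sigma|\}$ over the segments with an endpoint in $B(z,dr)$. If $\Lambda$ is the length measure of $\cP$, then
\begin{equation}\label{eq:load}
\load(\cP;z,r)\le\Lambda\bigl(B(z,(d+1)r)\bigr).
\end{equation}
A rising sun argument gives a near-optimal plan that obeys almost the same bound.

\begin{lemma}\label{lem:sun}
Let $\cP$ have boundary $y$, cost at most $2$, and length measure $\Lambda$. There is a plan $J$ in the convex hull of $\cP$, with boundary $y$ and cost at most $\|y\|+16\eps$, such that $\load(J;z,r)\le(3/\eps)\,\Lambda(B(z,(d+1)r))$ for all $z$ and $r$.
\end{lemma}

\begin{proof}
Color an optimal plan for $y$ blue, and the reversal of $\cP$ red. Together they have zero boundary, so they decompose into weighted closed polygons of total weighted length at most $4$. We treat one polygon, parametrized by a circle of length $\lambda$.

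By an arc we mean an open arc or the whole circle. Every finite family of arcs has a subfamily with the same union that covers each point at most twice. Call an arc \emph{sparse} if less than an $\eps$ fraction of it is red, and let $\Omega$ be the union of the sparse arcs. Applying the covering property to compact subsets of $\Omega$ shows that $\Omega$ has red length at most $2\eps\lambda$. Moreover, $\Omega$ contains the interior of every blue segment, and each component of $\Omega$ contains such an interior. So there are finitely many components.

Put into $J$ the red pieces inside $\Omega$, in their original direction. If $\Omega$ is not the whole circle, also add the chord from the start to the end of each component. These segments have the same boundary as the blue ones, and their length exceeds the blue length by at most $4\eps\lambda$. Summing over the polygons proves the cost bound.

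The red pieces obey~\eqref{eq:load}. For each chord with an endpoint in $B(z,dr)$, take the arc of all circle points at distance less than $r$ from that endpoint. It meets the chord's component in length at least the minimum of $r$ and the chord's length. It is not sparse, because the endpoint lies outside $\Omega$. The components are disjoint, so the chords contribute at most the length of the union of these arcs. By the covering property, that is at most $2/\eps$ times the red length of the union. The union is mapped into $B(z,(d+1)r)$, and summing over the polygons finishes the proof.
\end{proof}

\subsection{Splitting into Local Problems}

Let $R=5d$. A \emph{node} $v$ consists of a radius $r_v$ and a point $z_v\in r_v\Z^d\cap[0,\Delta+r_v)^d$. The radii are the powers of two from $1$ up to the first one that is at least $2R\Delta$. The node has the ball $B_v=B(z_v,Rr_v)$ and the \emph{ports} $P_v=\eps r_v\Z^d\cap B_v$. There are $O(L)$ radii, and $|P_v|=O_\eps(1)$. For $p\in[0,\Delta]^d$, let $[p]_r$ be a nearest point of $\eps r\Z^d$ and let $v(p,r)$ be a nearest node of radius $r$, with ties broken by a fixed rule.

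Let $\rho:[0,\Delta]^d\to[1,R\Delta]$ be $1$-Lipschitz. It specifies the scale at which each location is handled. With $\wedge(u)=\max\{0,1-|u|\}$, define
\[
\chi_v(p)=\wedge\Bigl(\log\frac{\rho(p)}{r_v}\Bigr)\prod_{i=1}^d\wedge\Bigl(\frac{p_i-(z_v)_i}{r_v}\Bigr).
\]
These functions sum to $1$, at most $2^{d+1}$ of them are nonzero at any point, and $\chi_v$ is $C/r_v$-Lipschitz. If $\chi_v(p)>0$, then $r_v/2<\rho(p)<2r_v$ and $|p-z_v|\le dr_v$.

\begin{lemma}\label{lem:split}
Let $\sigma=[p,p']\subseteq[0,\Delta]^d$, and let $r_\sigma$ be the least power of two that is at least $2\max\{|\sigma|,\rho(p),\rho(p')\}$. There are neutral measures
\[
D_v(\sigma)=\chi_v(p)\delta_p-\chi_v(p')\delta_{p'}+E_v(\sigma),
\]
determined by $\sigma$, $\rho(p)$ and $\rho(p')$, with $E_v(\sigma)$ supported on $P_v$, such that:
\begin{enumerate}
\item[(a)] $\sum_vD_v(\sigma)=\partial\sigma$ and $\sum_v\|D_v(\sigma)\|\le(1+C\eps)|\sigma|$.
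\item[(b)] All three terms of $D_v(\sigma)$ vanish unless $r_v\le r_\sigma$ and some endpoint $p''$ of $\sigma$ has $|p''-z_v|\le dr_v$ and $\rho(p'')<2r_v$.
\item[(c)] $\|D_v(\sigma)\|+r_v\mass(E_v(\sigma))\le C\min\{r_v,|\sigma|\}$ and $\sum_vr_v\mass(E_v(\sigma))\le C|\sigma|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_v=\min\{\chi_v(p),\chi_v(p')\}$, and give $c_v\partial\sigma$ to $v$. The remaining weight is $\mu=\sum_v(\chi_v(p)-c_v)$. Only $O(1)$ nodes contribute to this sum, all with $r_v>\rho(p)/2$. Hence $\mu\le C|\sigma|/\rho(p)$, and symmetrically $\mu\le C|\sigma|/\rho(p')$. Together with $\mu\le1$, this yields
\begin{equation}\label{eq:mu}
\mu\,r_\sigma\le C|\sigma|.
\end{equation}
Pair the remainders $\chi_v(p)-c_v$ with the remainders $\chi_{v'}(p')-c_{v'}$ proportionally. Route the weight of a pair $(v,v')$ along the path
\[
p\to[p]_{r_v}\to[p]_{2r_v}\to\dots\to[p]_{r_\sigma}\to[p']_{r_\sigma}\to\dots\to[p']_{r_{v'}}\to p'.
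\]
Give the first hop to $v$, the last to $v'$, and the middle hop to $v(p,r_\sigma)$. For either endpoint $p''$, give the hop between $[p'']_r$ and $[p'']_{2r}$ to $v(p'',r)$. Let $D_v(\sigma)$ be the boundary of everything given to $v$.

Except for the two ends of the path, the ends of each hop are ports of the node that receives it. So $D_v(\sigma)$ has the stated form, and (b) holds. Each path has length at most $|\sigma|+C\eps r_\sigma$, so~\eqref{eq:mu} gives (a). A node $v$ receives hops of total weight at most $C\mu$ and length at most $Cr_v$, and $c_v>0$ implies $|\sigma|\le2dr_v$. Only $O(1)$ nodes of each radius $r\le r_\sigma$ receive anything. With~\eqref{eq:mu} this gives (c).
\end{proof}

We extend $D_v$ and $E_v$ linearly to plans.

\paragraph{The data of $x$}
Scale $x$ by $1-\eps$ and round its entries to multiples of $\omega_0=\eps/(d(\Delta+1)^{d+1})$, restoring neutrality at the origin. This moves $x$ by at most $2\eps$ and keeps it in $\mathcal{B}$, so we assume that $x$ has this form. Fix an optimal plan $\cP_x$ with distinct integer endpoints on each segment and weights that are multiples of $\omega_0$. Let $\Lambda_x$ be its length measure. Let $w_v$ be the least integer power of two with
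\[
w_v\ge\Lambda_x(3B_v)+\min\{1,(r_v/\Delta)^d\}.
\]
The balls $3B_v$ of one radius have bounded overlap, so $W=\sum_vw_v\le CL$.

Write $D^1_v$ for the operator of Lemma~\ref{lem:split} when $\rho\equiv1$, and put $x_v=D^1_v(\cP_x)$. For this $\rho$ and an integer point $p$, the value $\chi_v(p)$ is $1$ if $(r_v,z_v)=(1,p)$ and $0$ otherwise. Hence $x_v$ is supported on $P_v$, its entries are multiples of $\omega_0$, and $\sum_vx_v=x$. Both $w_v$ and $x_v$ can be written with $O_\eps(L)$ bits.

\paragraph{The data of $a$}
Fix an optimal plan $\cP_a$, subdivided into segments of length at most $1$, with length measure $\Lambda_a$. The weights $w_v$ need not dominate $\Lambda_a$. Where they do not, we handle $a$ at a coarser scale. Call $v$ \emph{heavy} if $\Lambda_a(B_v)>w_v/\eps$. No node of radius at least $\Delta$ is heavy. From now on let
\[
\rho(p)=\max\Bigl\{1,\ \max_{v\text{ heavy}}\bigl(Rr_v-|p-z_v|\bigr)\Bigr\},\qquad a_v=D_v(\cP_a).
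\]
Then $\sum_va_v=a$. If $v$ is heavy, then $\rho\ge4r_v$ on $B(z_v,dr_v)$. By Lemma~\ref{lem:split}(b), $D_v$ and $E_v$ therefore vanish at heavy nodes.

\begin{lemma}\label{lem:local}
The measure $a_v$ is determined by $a$ and by the weights of a set of $O(L)$ nodes that depends only on $v$.
\end{lemma}

\begin{proof}
A segment of $\cP_a$ has $|\sigma|\le1\le\rho$, so the values of $\rho$ at its endpoints are within a factor $2$ of each other. By Lemma~\ref{lem:split}(b), $D_v(\sigma)=0$ unless both endpoints lie in $B_v$ and have $\rho>r_v/8$. Thus it suffices to know $\max\{\rho,r_v/8\}$ on $B_v$. A node $v'$ affects this function only if $Rr_{v'}>r_v/8$ and $B_{v'}$ meets $B_v$. There are $O(1)$ such nodes of each radius.
\end{proof}

\begin{lemma}\label{lem:witness}
For a suitable $K=C/\eps^2$, all nodes satisfy $\|a_v\|\le Kw_v$ and $r_v\mass(x_v)\le Kw_v$. Moreover, there are neutral measures $b_v$ on $P_v$ with $\sum_vb_v=x$ and
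\[
\sum_v\|a_v-b_v\|\le\|a-x\|+C\eps,\qquad r_v\mass(b_v)\le Kw_v,\qquad\sum_vr_v\mass(b_v)\le C.
\]
\end{lemma}

\begin{proof}
We have $\Lambda_x(B_v)\le w_v$ at all nodes, and $\Lambda_a(B_v)\le w_v/\eps$ at nodes that are not heavy. The first two bounds follow from Lemma~\ref{lem:split}(b,c) and~\eqref{eq:load}.

Let $U$ be the union of the heavy balls. By Vitali's lemma, there are disjoint heavy balls whose triples cover $U$. Summing over them,
\[
\Lambda_x(U)\le\sum w_v\le\eps\sum\Lambda_a(B_v)\le\eps.
\]
Let $\cP''$ consist of the segments of $\cP_x$ with $\rho>2|\sigma|$ at some endpoint, and let $\cP'$ be the rest. Call their boundaries $x''$ and $x'$. Along a segment of $\cP''$ we have $\rho>|\sigma|\ge1$, so the segment lies in $U$. Hence $\cP''$ costs at most $\eps$.

Apply Lemma~\ref{lem:sun} to $\cP_a$ together with the reversal of $\cP'$. We obtain a plan $J$ with boundary $a-x'$ and cost at most $\|a-x\|+17\eps$. At nodes that are not heavy, $\load(J;z_v,r_v)\le6w_v/\eps^2$.

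Obtain $\hat x_v$ from $D_v(\cP')$ by moving each endpoint term from $p$ to the port $[p]_{r_v}$. A nonzero such term has $r_v<2\rho(p)\le4|\sigma|$. Therefore $\sum_v\|D_v(\cP')-\hat x_v\|\le C\eps$. Now set
\[
b_v=\bigl(a_v-D_v(J)-D_v(\cP')\bigr)+\hat x_v+D^1_v(\cP'').
\]
The endpoint terms in the parenthesis add up to $\chi_v\cdot(a-(a-x')-x')=0$. So the parenthesis equals $E_v(\cP_a)-E_v(J)-E_v(\cP')$, and $b_v$ is supported on $P_v$. Summing over $v$ gives $0+x'+x''=x$. Furthermore,
\[
a_v-b_v=D_v(J)+\bigl(D_v(\cP')-\hat x_v\bigr)-D^1_v(\cP''),
\]
so Lemma~\ref{lem:split}(a) gives the cost bound.

By Lemma~\ref{lem:split}(b,c), and because $r_v\le4|\sigma|$ for the moved terms, $r_v\mass(b_v)$ is at most $C$ times the sum of the loads of $\cP_a$, $J$ and $\cP_x$ at $(z_v,r_v)$. The first two are omitted when $v$ is heavy. This is at most $Cw_v/\eps^2$. In the same way, $\sum_vr_v\mass(b_v)$ is at most $C$ times the total cost of these plans.
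\end{proof}

\subsection{A Well-Conditioned Program}

Form a multigraph on the ports. Each node $v$ contributes an edge of conductance $w_v/r_v^2$ from $z_v$ to every other point of $P_v$. Vectors $g$ indexed by the edges split into blocks $g_v$. For a function $\varphi$ on the ports and a block $u$, define
\[
(\nabla\varphi)_{v,p}=\frac{\sqrt{w_v}}{r_v}\bigl(\varphi(p)-\varphi(z_v)\bigr),\qquad
b_v[u]=\frac{\sqrt{w_v}}{r_v}\sum_pu_p(\delta_p-\delta_{z_v}).
\]
Then $\langle\varphi,b_v[u]\rangle=\langle(\nabla\varphi)_v,u\rangle$. Every neutral measure $b$ on $P_v$ equals $b_v[u]$ for a block with $\|u\|_2\le r_v\mass(b)/\sqrt{w_v}$. Let $\xi_v$ be the block representing $x_v$. With $\tau=\eps/K$, put
\[
\psi_v(g_v)=\min_{\|u\|_2\le K\sqrt{w_v}}\Bigl(\|a_v-b_v[u]\|+\frac\tau2\|u\|_2^2+\langle g_v,u-\xi_v\rangle\Bigr),\qquad\Psi(g)=\sum_v\psi_v(g_v).
\]
The function being minimized is $\tau$-strongly convex in $u$. Hence $\psi_v$ is concave and its gradient is $1/\tau$-Lipschitz. The gradient equals the minimizer minus $\xi_v$, so by Lemma~\ref{lem:witness},
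\begin{equation}\label{eq:psi}
0\le\psi_v(0)\le Kw_v\qquad\text{and}\qquad\psi_v\text{ is $2K\sqrt{w_v}$-Lipschitz}.
\end{equation}

Let $\mathcal{G}$ be the subspace of all vectors $\nabla\varphi$. If $\varphi$ is $1$-Lipschitz, then $\|\nabla\varphi\|_2^2\le R^2\sum_v|P_v|w_v\le Y$, where $Y=O_\eps(L)$ does not depend on $a$ or $x$. Let $\lambda=\eps/Y$, and let $g^\circ$ minimize
\[
F(g)=\frac\lambda2\|g\|_2^2-\Psi(g)\qquad\text{over }g\in\mathcal{G}.
\]

\begin{lemma}\label{lem:value}
We have $\bigl|\Psi(g^\circ)-\|a-x\|\bigr|\le C\eps$ and $\|g^\circ\|_2^2=O_\eps(L)$.
\end{lemma}

\begin{proof}
Let $u_v$ represent the measure $b_v$ of Lemma~\ref{lem:witness}. It is feasible, and $\sum_v\|u_v\|_2^2\le K\sum_vr_v\mass(b_v)\le CK$. For $g=\nabla\varphi$, the linear terms add up to $\langle\varphi,\sum_v(b_v-x_v)\rangle=0$. Hence $\Psi\le\|a-x\|+C\eps$ on $\mathcal{G}$.

Conversely, let $\varphi$ be an optimal dual function for $a-x$. Since $\|a_v-b_v[u]\|\ge\langle\varphi,a_v-b_v[u]\rangle$, we have $\Psi(\nabla\varphi)\ge\sum_v\langle\varphi,a_v-x_v\rangle=\|a-x\|$. Comparing $g^\circ$ with $\nabla\varphi$ gives $\Psi(g^\circ)-\frac\lambda2\|g^\circ\|_2^2\ge\|a-x\|-\eps/2$. Both claims follow.
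\end{proof}

\subsection{Solving the Program by Sampling}

Let $\Pi$ be the orthogonal projection onto $\mathcal{G}$. This is the weighted transfer impedance matrix of the graph, and it depends only on $x$.

\begin{fact}[Schild, Rao and Srivastava~\cite{SRS}, Theorem 1.5]\label{fact:srs}
For any weighted graph on $N$ vertices, the entrywise absolute value $\overline\Pi$ of $\Pi$ has spectral norm $O(\log^2N)$.
\end{fact}

Merging parallel edges does not change this norm, and components can be treated separately. So in our graph the norm is at most an integer $H=O_\eps(L^2)$.

\begin{lemma}\label{lem:sparse}
For $0<\delta<1$ there is a random matrix $\widetilde\Pi$ such that $\E\|(\widetilde\Pi-\Pi)u\|_2^2\le\delta^2\|u\|_2^2$ for all $u$. It is an average of $O_\eps(L^4/\delta^2)$ matrices, each with at most one nonzero entry per row. Each such entry and its position take $O_\eps(L)$ bits.
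\end{lemma}

\begin{proof}
Let $h=\sum_{j\ge0}(\overline\Pi/(2H))^j\mathbf{1}$, and round its entries up to powers of two. Then $\overline\Pi h\le4Hh$ entrywise, and $1\le h_e\le2^{O_\eps(L)}$. In row $e$, choose column $e'$ with probability $|\Pi_{ee'}|h_{e'}/(4Hh_e)$, and no column with the remaining probability. Give the chosen entry the value $\mathrm{sign}(\Pi_{ee'})\cdot4Hh_e/h_{e'}$. The resulting matrix $X$ has $\E X=\Pi$. Since $\Pi$ is symmetric,
\[
\E\|Xu\|_2^2=4H\sum_{e'}\frac{u_{e'}^2}{h_{e'}}\sum_e|\Pi_{ee'}|h_e\le16H^2\|u\|_2^2.
\]
Average $\lceil16H^2/\delta^2\rceil$ independent copies of $X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:summary}]
We use Peaceman--Rachford splitting~\cite{LM} with the rate of~\cite{GB}, and include the short calculation.

\emph{The exact iteration.} The function $F$ is $\lambda$-strongly convex, and its gradient $F'$ is $\beta$-Lipschitz for $\beta=\lambda+1/\tau$. Thus $\kappa=\beta/\lambda=O_\eps(L)$. Put
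\[
\gamma=\frac1{\sqrt{\lambda\beta}},\qquad\prox=(\mathrm{Id}+\gamma F')^{-1},\qquad Q=2\,\prox-\mathrm{Id}.
\]
Both maps act on each block separately, and $\prox$ is $1$-Lipschitz. For any two points, let $u$ be their difference and $u'$ the difference of their gradients. The standard inequality $(\lambda+\beta)\langle u,u'\rangle\ge\lambda\beta\|u\|_2^2+\|u'\|_2^2$ \cite[Theorem 2.1.12]{Nes} gives
\[
\|u\|_2^2+\gamma^2\|u'\|_2^2\le\bigl(\sqrt\kappa+1/\sqrt\kappa\bigr)\gamma\langle u,u'\rangle.
\]
It follows that $\|u-\gamma u'\|_2\le\theta\|u+\gamma u'\|_2$ for $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In other words, $Q$ is $\theta$-Lipschitz.

Let $\zeta^\circ=g^\circ+\gamma F'(g^\circ)$, so that $\prox(\zeta^\circ)=g^\circ$. Since $\Pi g^\circ=g^\circ$ and $\Pi F'(g^\circ)=0$, we have $(2\Pi-\mathrm{Id})Q\zeta^\circ=\zeta^\circ$. The reflection $2\Pi-\mathrm{Id}$ is an isometry, so $\|Q\zeta^\circ\|_2=\|\zeta^\circ\|_2$. This norm is $O_\eps(L)$ by~\eqref{eq:psi} and Lemma~\ref{lem:value}.

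\emph{The sampled iteration.} Take independent matrices $\widetilde\Pi_j$ from Lemma~\ref{lem:sparse}, and set
\[
\zeta_0=0,\qquad\zeta_{j+1}=(2\widetilde\Pi_j-\mathrm{Id})\,Q\zeta_j.
\]
Then $\zeta_{j+1}-\zeta^\circ=(2\Pi-\mathrm{Id})(Q\zeta_j-Q\zeta^\circ)+2(\widetilde\Pi_j-\Pi)Q\zeta_j$. So the errors $e_j=(\E\|\zeta_j-\zeta^\circ\|_2^2)^{1/2}$ satisfy $e_{j+1}\le(\theta+2\delta)e_j+2\delta\|\zeta^\circ\|_2$. For $\delta\le(1-\theta)/4$ this gives
\[
e_T\le\Bigl(\frac{1+\theta}2\Bigr)^T\|\zeta^\circ\|_2+\frac{4\delta}{1-\theta}\|\zeta^\circ\|_2.
\]
We can therefore choose $1/\delta=O_\eps(L^2)$ and $T=O_\eps(\sqrt L\log L)$ so that $e_T\le\eps/(K\sqrt W)$. Let $\tilde g=\prox(\zeta_T)$. By~\eqref{eq:psi}, $\Psi$ is $2K\sqrt W$-Lipschitz, and so $\E|\Psi(\tilde g)-\Psi(g^\circ)|\le2\eps$.

\emph{The estimate.} Pick a node $v$ with probability $w_v/W$. Given $\tilde g$, the quantity $W\psi_v(\tilde g_v)/w_v$ has mean $\Psi(\tilde g)$. By~\eqref{eq:psi}, its second moment is at most $W(2K^2W+8K^2\|\tilde g\|_2^2)$, which has expectation $O_\eps(L^2)$. Average over $O_\eps(L^2)$ independent nodes. By Lemma~\ref{lem:value}, the average is within $C\eps$ of $\|a-x\|$ in expectation.

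\emph{The summary.} The estimate reads $O_\eps(L^2)$ blocks of $\zeta_T$. Each block of $\zeta_{j+1}$ reads $O_\eps(L^8)$ blocks of $\zeta_j$. In total, $L^{O_\eps(T)}=2^{O_\eps(\sqrt L\log^2L)}$ blocks are read, and which ones are read does not depend on $a$. The string $S_x$ lists $W$, the sampled nodes, and the rows of the $\widetilde\Pi_j$ that are used. For each block $v$ that is read, it also lists $x_v$, $w_v$ and the weights named in Lemma~\ref{lem:local}. This takes $O_\eps(\mathrm{poly}(L))$ bits per block. From $S_x$ and $a$, the decoder recovers $a_v$ and $\psi_v$ for these blocks and evaluates the estimate. On malformed strings it outputs $0$.
\end{proof}

\section{A Dynamic Program for Few Colors}\label{sec:dp}

It remains to solve the sampled instance. We adapt the portal technique of~\cite{ARR,CA,WFW}. To remove the $\log n$ factors from the exponent, we store only one count exactly, namely the total multiplicity of the centers in a cell. It is shared by all colors and determines their net outflows. The distribution of each outflow over the portals can then be rounded coarsely.

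\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Here costs are sums over the $t$ colors. Compute a solution $\nu_0$ whose cost $M$ is within a constant factor of the optimum, using~\cite{BFLS} with~\cite{Arya}. Assume $M>0$. An optimal solution $\nu^*$ satisfies $t\|\nu^*-\nu_0\|\le2M$. Apply Fact~\ref{fact:snap} to the support of $\nu_0$, with $tn$ and $2M$ in place of $n$ and $M$. It covers both the input and $t$ copies of $\nu^*$. At an additive loss of $C\eps M$, we may thus assume that all points and centers lie in a set $V$ of $N=O_\eps(k\log2tn)$ points.

Take randomly shifted dyadic grids. The distinct nonempty intersections of $V$ with cells form a tree of at most $2N$ sets, each with at most $2^d$ children. For a set $U$ other than the root, let $r_U$ be the side of the smallest cell containing its parent. Then $U$ is the intersection of $V$ with a cell of side $r_U/2$. Divide this cell into subcells of side $\eta r_U$, where $\eta=\Theta(\eps/\log N)$ is a power of two. Their centers are the \emph{portals} of $U$, and there are at most $P=\eta^{-d}$ of them.

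A \emph{state} of $U$ consists of the number of centers in $U$, their total multiplicity $\nu(U)\in\{0,\dots,n\}$, and for each color a measure $y_i^U$ on the portals whose entries sum to $A^{(i)}(U)-\nu(U)$. Except at one fixed portal, the entries must be multiples of $\eps M/(NtPr_U)$ of absolute value at most $CN^2M/r_U$. At the root we require at most $k$ centers, $\nu(V)=n$ and $y_i^V=0$. The two counts add up over children, and a leaf has one center if its multiplicity is positive and none otherwise. An inner set is charged
\[
\sum_i\Bigl\|\sum_{U'\text{ child of }U}y_i^{U'}-y_i^U\Bigr\|.
\]
A leaf is charged the same, with the inner sum replaced by the restriction of $A^{(i)}-\nu$ to it. By the triangle inequality, the total charge is at least the cost of $\nu$. Each set has $\mathrm{poly}(n)\cdot(CN^3tP/\eps)^{tP}$ states, so dynamic programming minimizes the total charge in the claimed time.

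To bound the minimum, fix an optimal solution on $V$ and its matchings. For a matched pair at distance $\delta>0$, let $r$ be the side of the smallest cell containing both points. If the shift is good, then $r\le8dN^2\delta$. By Fact~\ref{fact:shift}, $\E[r\cdot\mathbf{1}_{\text{good}}]\le C\delta\log N$. So with probability at least $1/2$, the shift is good and these sides sum to at most $CM\log N$.

In that case, define $y_i^U$ from the pairs of color $i$ with exactly one end in $U$. Move that end to its nearest portal, with sign $+1$ for a point and $-1$ for a center. The sides $r_U$ along a path of the tree are distinct powers of two, so a pair contributes at most $\delta+C\eta r$ to the total charge. The total charge thus exceeds the optimum by at most $C\eps M$.

A pair with exactly one end in $U$ has length at least $r_U/(8dN^2)$, so the entries lie in the allowed range. Round them toward zero to allowed multiples, and put the difference on the fixed portal. This changes each $y_i^U$ by at most $d\eps M/(Nt)$ in norm, and hence the total charge by at most $C\eps M$. Rescaling $\eps$ completes the proof.
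\end{proof}

\section{Conclusion and Future Work}

In fixed dimension, a near-optimal fair $k$-median clustering can be computed from $(k\log n)^{o(1)}$ random colors. This gives an approximation scheme that is polynomial in the number of colors and subexponential in $k$.

The main remaining question is how many colors are really needed. We know no lower bound that grows with $n$ or $k$ when $d$ and $\eps$ are fixed. By Proposition~\ref{prop:dp}, a polylogarithmic sample would give a quasi-polynomial scheme for all $k$ and $\ell$. Our bound is larger because the weights $w_v$ reserve capacity at every scale, which makes the condition number linear in $L$. The proof also relies on the transportation cost being a norm, so it does not extend to fair $k$-means.

\end{document}
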